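# Approximation schemes for max–min weighted T-joins in minor-free graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** The max–min weighted T-join problem asks for an even vertex set T whose minimum T-join is as heavy as possible. Its size-k version, also called remote matching, prescribes the size of T and a set of candidate vertices. We give an efficient polynomial-time approximation scheme for both problems on graphs excluding a fixed minor, with arbitrary nonnegative weights and with k part of the input. We also classify the approximability of both problems on every minor-closed class of graphs.

*Keywords:* T-joins, Max–min optimization, Remote matching, Graph minors

## 1. Introduction

Let $G=(V,E)$ be a connected graph with nonnegative rational edge weights $w$ and shortest-path distance $d$. For an even set $T\subseteq V$, a $T$-join is an edge set whose odd-degree vertices are those of $T$. The least weight $\tau(T)$ of a $T$-join equals the least $d$-length of a perfect matching on $T$.

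The *max–min weighted T-join* problem is to maximize $\tau(T)$ over all even sets $T$. In the *max–min size-k matching* problem we are also given a set $U\subseteq V$ of *candidates* and an even integer $k\le |U|$, and $T$ must consist of exactly $k$ candidates. The first problem reduces to the second by taking $U=V$ and trying every $k$.

Frank [16] solved the first problem for unit weights, and Iwata and Ravi [20] gave a $2/3$-approximation for general weights. They asked whether one can do better on special graphs, such as series–parallel graphs, and they asked for the complexity of the size-$k$ problem. The first question has gained importance because $2/3$ is now known to be optimal on general graphs under the Unique Games Conjecture [1].

**Our results.** Excluding any fixed minor makes both problems approximable to any precision.

**Theorem 1.1.** *Fix $h$. On $K_h$-minor-free graphs, both problems have a $(1-\varepsilon)$-approximation algorithm for every $\varepsilon>0$. Its running time is a function of $\varepsilon$ times a polynomial in the input size whose degree does not depend on $\varepsilon$.*

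Such an algorithm is called an EPTAS. Our dependence on $\varepsilon$ is very large, and the next theorem shows that it cannot be polynomial on planar graphs unless P = NP.

**Theorem 1.2.** *Let $\mathcal G$ be a minor-closed class. The following statements hold for each of the two problems restricted to $\mathcal G$.*

- *(a) If $\mathcal G$ omits some cycle, the problem is solvable in polynomial time.*
- *(b) If $\mathcal G$ contains all cycles but omits some planar graph, the problem is NP-hard and has a fully polynomial-time approximation scheme (FPTAS).*
- *(c) If $\mathcal G$ contains all planar graphs but not all graphs, the problem has an EPTAS, and has no FPTAS unless P = NP.*
- *(d) If $\mathcal G$ contains all graphs, the problem has no polynomial-time approximation scheme unless P = NP.*

Series–parallel graphs fall under (b). The hardness in (b) is due to Sebő (see [20]), and (d) is due to Ahadi et al. [1]. Hardness passes to the size-$k$ problem by the Turing reduction above. We prove the remaining assertions.

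**Related work.** In general metrics, Chandra and Halldórsson [7] approximated the size-$k$ problem within a factor $O(\log k)$. Mahabadi and Narayanan [23] obtained a constant factor for $k\le |U|/3$. Ahadi et al. [1] achieve $1/4$ of the optimum for all $k$, and $2/7$ for $k\le 6|U|/7$. Alipour [2] solves the unrestricted problem on a special class with weights 1 and 2. Approximation schemes exist in doubling metrics for other diversity measures [6]. We know of none for our two problems, even on series–parallel graphs.

Our last step follows Klein's method [21] of taking a light spanner and contracting a small part of it [9, 11]. That method needs terminals that can be connected at a cost comparable to the optimum. Here the terminals are unknown, and connecting all candidates can cost arbitrarily more than the optimum. The main step of the paper, Proposition 2.6, overcomes this by reducing the number of candidates.

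That step borrows several ideas. Weak coloring numbers were brought to minor-free metrics by Bourneuf and Pilipczuk [5]. Grouping vertices by distance profiles is familiar from kernelization [24]. Discarding vertices whose short paths meet a deleted set is an idea of Dvořák and Lahiri [14]. The geometric rounding in our dynamic program is in the spirit of Lampis [22].

We write $+$ for the symmetric difference of vertex sets and $\partial J$ for the odd-degree vertices of an edge set $J$. For even sets, $\tau(S+T)\le\tau(S)+\tau(T)$. Also, $\tau(S_1+\dots+S_j)$ is the least length of a perfect matching on the disjoint union of the $S_i$, where copies of a vertex are at distance zero.

### 1.1. Graphs of bounded treewidth

We solve a slightly more general problem, which is needed later. For $X\subseteq V$, let $\tau^X(T)$ be the least weight of an edge set $J$ with $\partial J\setminus X=T\setminus X$.

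**Proposition 1.3.** *Let $G$, not necessarily connected, have $n$ vertices and treewidth at most $t$. Given $A,U,X\subseteq V$ and integers $s,b$, call $D\subseteq U$ admissible if $|D|=s$ and $D$ has at most $b$ neighbors in $X$. Suppose that $\tau^X(A+D)$ is finite for all admissible $D$. For $0<\varepsilon\le 1/2$, one can find an admissible set maximizing this value within a factor $1-\varepsilon$, or report that none exists, in time $(\varepsilon^{-1}\log n)^{2^{O(t)}}$ times a fixed polynomial.*

**Proof.** Assume that $G$ is simple. If the optimum is zero, any admissible set will do, so suppose it is positive. For an optimal $D$, take a minimum join that is a forest, and guess the weight $\omega$ of its heaviest edge. The optimum lies in $[\omega,n\omega]$. Cap all weights at $n\omega$ and round them down to multiples of $\varepsilon\omega/n$. No value increases, and the optimum drops by at most $\varepsilon\omega$. After scaling, the weights are integers with sum at most $n^4/\varepsilon$.

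Compute a rooted binary tree decomposition of width at most $3t+2$ with $L=O(\log n)$ levels [4]. Assign each edge to one bag containing its ends. For a node $a$ with bag $\beta_a$, let $V_a$ and $E_a$ be the vertices and assigned edges in its subtree.

A *partial solution* at $a$ is a pair $D\subseteq U\cap V_a$, $Y\subseteq X\cap V_a$ such that $Y$ contains every vertex of $X$ joined to $D$ by an edge of $E_a$. Its *signature* is $(D\cap\beta_a,\,Y\cap\beta_a,\,|D|,\,|Y|)$. Its *table* lists, for each $S\subseteq\beta_a$, the least weight of a set $J\subseteq E_a$ such that $\partial J\cap\beta_a=S$ and $\partial J$ agrees with $A+D$ on $V_a\setminus(\beta_a\cup X)$.

A partial solution at $a$ consists of a choice on $\beta_a$ and compatible partial solutions at the children. Compatibility and the new signature depend only on this choice and the children's signatures. Once these are fixed, each new table entry is a fixed expression in the children's entries and the edge weights, using only sums and minima.

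Work from the leaves upward, with $\delta=\varepsilon/L$. Call two partial solutions *similar* if their signatures agree and corresponding entries are both zero, both infinite, or in the same interval $[(1+\delta)^j,(1+\delta)^{j+1})$. At each node, form all combinations of the solutions kept at the children, and keep one from each similarity class.

By induction, every partial solution at a node with $j$ levels in its subtree has a kept counterpart with the same signature, whose entries are at least $(1+\delta)^{-j}$ times as large. At the root, $\tau^X(A+D)$ is a minimum of table entries determined by the signature. Hence the best kept solution with $|D|=s$ and $|Y|\le b$ loses a factor of at most $(1+\delta)^L\le e^{\varepsilon}$.

A table has at most $2^{3t+3}$ entries, each in one of $O(\delta^{-1}\log(n/\varepsilon))$ ranges. Rescaling $\varepsilon$ completes the proof. □

Taking $A=X=\emptyset$ gives the FPTAS in Theorem 1.2(b), since excluding a planar minor bounds the treewidth [25]. Moreover, $(\log n)^K\le f(K)\,n$ for a suitable function $f$. The running time is therefore a function of $t$ and $\varepsilon$ times a fixed polynomial.

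**Proof of Theorem 1.2(a).** Cycle lengths in $\mathcal G$ are bounded. By Dirac's theorem [13], so is the number of edges on a path within a block. Depth-first search in each block thus yields a binary tree decomposition of bounded width in which every bag lies in one block.

Run the dynamic program with $A=X=\emptyset$ and no rounding. Among partial solutions with the same signature whose tables differ by an additive constant, keep one with the largest table. This preserves the optimum.

To count the kept tables, let $J,J'$ attain two finite entries of one table. Decompose $J+J'$ into cycles and boundedly many simple paths between vertices of the bag. By the optimality of both sets, each cycle has equal weight in $J$ and $J'$. Each path lies in one block. Hence $w(J)-w(J')$ is a signed sum of boundedly many edge weights, and there are only polynomially many such sums. □

### 1.2. NP-hardness on planar graphs

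The next result excludes an FPTAS in Theorem 1.2(c), since the optimum of its instances is an integer of polynomial size.

**Proposition 1.4.** *The max–min weighted T-join problem is NP-hard on cubic planar graphs with weights in $\{1,3,6\}$.*

**Proof.** We reduce from 3-colorability of a connected simple plane graph $G_0$ [17]. We may assume that $G_0$ is 2-connected, since adding vertices of degree two does not affect 3-colorability. Subdivide each edge once and label its two halves $3$ and $1$. Call the result $G_1$ and its labels $\ell_e$. Consider the system
$$|\pi_u+\pi_v|=\ell_e\qquad(e=uv\in E(G_1)).\tag{1}$$

A real solution has $\pi_u-\pi_v\in\{\pm2,\pm4\}$ on each edge of $G_0$. Shifting, halving and reducing modulo 3 then gives a 3-coloring. Conversely, let $\pi$ be a coloring with colors $-2,0,2$. For a subdivided edge $umv$ with $\ell_{um}=3$, write $\pi_u-\pi_v=3\alpha-\beta$ with $\alpha,\beta\in\{\pm1\}$, and put $\pi_m=\beta-\pi_v$. This solves (1) with all values in $[-3,3]$.

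Let $B$ be the barycentric subdivision of $G_1$. Its nodes are the vertices, edges and faces of $G_1$, and its triangular faces are the mutually incident triples $(v,e,F)$, called *flags*. Our graph $G$ is the planar dual of $B$. Orientation gives each flag a sign $\sigma=\pm1$, and adjacent flags have opposite signs. An edge of $G$ between $(u,e,F)$ and $(v,e,F)$ is a *rung* and has weight $\ell_e$. All other edges have weight 6.

Put $\xi=1/2,\,1/3,\,1/6$ on the edges of $B$ of the forms $eF,\,vF,\,ve$ respectively, and on their duals in $G$. Consider the $\xi$-length of a cycle of $B$.

- With no face node, it follows a cycle of $G_1$ and has length at least 2.
- With two or more face nodes, it has length at least $4/3$.
- With one face node $F$, it has length at least 1. Equality holds only for a flag triangle or a cycle $F,u,e,v$ with $e=uv$. In the latter case $e$ lies on $F$, because one of $u,v$ has degree two.

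By planar duality, every cut of $G$ has $\xi$-value at least 1, with equality exactly when one shore is a single flag or the two ends of a rung.

By Edmonds and Johnson [15], $\tau(T)$ is the largest value of a fractional packing $y$ in $w$ of cuts $\delta S$ with $|S\cap T|$ odd. Any such packing satisfies
$$\sum_S y_S\le\sum_S y_S\,\xi(\delta S)\le w\cdot\xi .$$
Equality holds exactly when $y$ saturates every edge and uses only single flags and rung pairs. We show that some $T$ has $\tau(T)=w\cdot\xi$ if and only if $G_0$ is 3-colorable.

Suppose equality holds. For a flag $a$ with rung $aa'$, put $z(a)=y_{\{a\}}+y_{\{a,a'\}}$. The flags at a vertex $v$ form a cycle of saturated edges of weight 6. Hence $z(a)=3+\sigma(a)\pi_v$ on these flags, for some real $\pi_v$. The four flags at an edge $e=uv$ thus have total $z$-value 12, of which the singletons contribute $2\ell_e\le6$. So one of its two rungs $aa'$ has $y_{\{a,a'\}}>0$. Exactly one of $a,a'$ lies in $T$, and therefore one of $y_{\{a\}},y_{\{a'\}}$ is zero. It follows that $|\pi_u+\pi_v|=|z(a)-z(a')|=\ell_e$, which is (1).

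Conversely, take a solution of (1) in $[-3,3]$, and put $z(a)=3+\sigma(a)\pi_v\ge0$ for each flag $a$ at $v$. For each rung $aa'$ with $z(a)>z(a')$, put $a$ in $T$ and set $y_{\{a\}}=z(a)-z(a')$ and $y_{\{a,a'\}}=z(a')$. The number of rungs is even, and this packing of $T$-cuts saturates every edge. □

## 2. The approximation scheme

Fix $h\ge4$ and $0<\varepsilon\le1/10$. A quantity is *bounded* if it is at most a function of $h$ and $\varepsilon$. In this section, constants hidden by $O(\cdot)$ are absolute.

As in [1], we maximize $\tau(A+D)$ over the *feasible* sets $D\subseteq U$ with $|D|=s$, where $2s\le|U|$. If $k\le|U|/2$, take $A=\emptyset$ and $s=k$. Otherwise take $A=U$ and $s=|U|-k$. We may assume $s\ge1$. Let OPT denote the optimum.

### 2.1. An estimate of the optimum

Start from any candidate, and repeatedly add a new candidate farthest from those already chosen. Let $P$ and $P^+$ be the first $s$ and $s+1$ points, and let $p(v)$ be a point of $P$ nearest to $v$. Writing mst for the length of a minimum spanning tree in the metric $d$, put
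$$\Lambda=\operatorname{mst}(P^+)+\tau(A+P),\qquad \rho=\Lambda/s .$$

**Proposition 2.1.** *Every candidate is within $\rho$ of $P$, and $\Lambda/7\le \mathrm{OPT}\le2\Lambda$.*

**Proof.** Let $r=\max_{u\in U}d(u,P)$. The points of $P^+$ are pairwise at least $r$ apart, so $sr\le\operatorname{mst}(P^+)$ and $r\le\rho$. For feasible $D$, the set $P\cup D$ can be connected at cost at most $\operatorname{mst}(P^+)+sr$. Thus $\tau(P+D)\le2\operatorname{mst}(P^+)$, which gives $\mathrm{OPT}\le2\Lambda$.

Let $S\subseteq P^+$ be even. Split it into equal halves, and extend both to feasible sets $D,D'$ using the same candidates outside $S$. Then $\tau(S)\le\tau(A+D)+\tau(A+D')\le2\,\mathrm{OPT}$.

Let $z$ be the largest value of a fractional packing of cuts in the complete graph on $P^+$. Iwata and Ravi [20] show that some even $S\subseteq P^+$ has $\tau(S)\ge 2z/3$, and Goemans and Williamson [18] show that $\operatorname{mst}(P^+)\le2z$. Hence $\operatorname{mst}(P^+)\le6\,\mathrm{OPT}$. Finally, $\tau(A+P)\le\mathrm{OPT}$. □

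It therefore suffices to achieve additive error $O(\varepsilon\Lambda)$. We may assume $\Lambda>0$. We may also assume that all weights are positive, since adding $\varepsilon\Lambda/|V|$ to each changes every $\tau(T)$ by at most $\varepsilon\Lambda$.

We next replace $A$ by a set that is cheap to connect.

**Proposition 2.2.** *One can compute a set $A'$ and a number $\lambda\ge0$ such that $A'\cup P$ can be connected at cost $O(\Lambda/\varepsilon)$ and, for all feasible $D$,*
$$\tau(A'+D)+\lambda-2\varepsilon\Lambda\le\tau(A+D)\le\tau(A'+D)+\lambda .$$

**Proof.** Rooted orienteering asks for a walk from a given root, within a length budget, that visits the largest total vertex prize. It has a polynomial-time approximation within an absolute constant factor $\gamma$ [3].

Let $M_0$ be a minimum perfect matching on $A+P$, and start with $M_1=\emptyset$. For each $e\in M_0\setminus M_1$, put prize $d(e)$ on one end of $e$. Run the orienteering algorithm from a fixed point of $P$ with budget $10\Lambda$. If it collects more than $\varepsilon\Lambda/\gamma$, add the corresponding edges to $M_1$ and repeat. Since $d(M_0)\le\Lambda$, this happens at most $\gamma/\varepsilon$ times.

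Put $A'=\partial M_1+P$ and $\lambda=d(M_0\setminus M_1)$. The walks, $M_1$ and the tree on $P^+$ connect $A'\cup P$ at cost $O(\Lambda/\varepsilon)$. The second inequality follows from $A+A'=\partial(M_0\setminus M_1)$.

For the first, let $M$ be a minimum perfect matching on the disjoint union of $A+P$, $P$ and $D$. Together, $M$ and $M_0$ form alternating cycles and alternating paths with ends in $P\cup D$. Let $M'$ and $M_0'$ be their respective edges on the paths.

The paths have total length at most $3\Lambda$, and $P\cup D$ can be connected at cost $2\Lambda$. So a walk of length at most $10\Lambda$ from the root visits all the paths. The stopping rule gives $d(M_0'\setminus M_1)\le\varepsilon\Lambda$.

The optimality of $M_0$ on the cycles gives $d(M')\le d(M)-d(M_0\setminus M_0')$. Since $M'$ together with $M_0'+M_1$ has odd-degree set $A'+D$,
$$\tau(A'+D)\le d(M')+d(M_0'+M_1)\le d(M)-\lambda+2d(M_0'\setminus M_1).$$
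As $d(M)=\tau(A+D)$, this proves the claim. □

From now on we maximize $\tau(A'+D)$, which is at most $3\Lambda$ for feasible $D$. Put
$$\eta=\varepsilon\rho,\qquad R=\rho/\varepsilon,$$
so that $\eta s=\varepsilon\Lambda$ and $R\ge10\rho$. Let $N$ consist of $P$ and a maximal subset of $A'$ with pairwise distances at least $\eta$. Every point of $A'\cup P$ is within $\eta$ of $N$, and Proposition 2.2 gives $|N|=O(s/\varepsilon^2)$.

### 2.2. Hubs

We use three known results on $K_h$-minor-free graphs, each with a polynomial-time construction.

**(F1)** There is an integer $\kappa=\kappa(h)\ge1$ with the following property. For any edge weights and any $\Delta>0$, the vertices can be partitioned into connected clusters of diameter at most $\Delta$, so that after contracting the clusters, any two vertices originally within distance $\Delta$ are at most $\kappa$ edges apart. This is a consequence of the shortcut partition theorem [8].

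**(F2)** Given a linear order of the vertices, let $W_\ell(v)$ be the set of vertices $x$ that are smallest on some $v$–$x$ path with at most $\ell$ edges. There is an order in which every $|W_\ell(v)|$ is at most a function of $h$ and $\ell$ [19].

**(F3)** For every $q\ge2$, the vertices can be partitioned into $q$ sets so that deleting any one leaves treewidth at most a function of $h$ and $q$ [10, 12].

**Proposition 2.3.** *After subdividing each edge a bounded number of times, one can assign to every vertex $v$ a set $H(v)$ of vertices, its hubs, with the following properties. Here $c$, $q$ and $R'/\rho$ are bounded, and $R'\ge R$.*

- *(i) $|H(v)|\le c$, and every hub of $v$ is within $R'$ of $v$.*
- *(ii) If $d(u,v)\le2R$, some $x\in H(u)\cap H(v)$ has $d(u,x)+d(x,v)\le d(u,v)+\eta$.*
- *(iii) For every vertex set $X$, there are at most $2^c|X|$ distinct nonempty sets $H(v)\cap X$.*
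- *(iv) One can compute $U_1,\dots,U_q\subseteq U$ such that each candidate is missing from at most $\varepsilon q$ of them, and the bipartite incidence graph $\Gamma_j$ between $U_j$ and its hubs has bounded treewidth for every $j$.*

**Proof.** Put $\Delta=\eta/(8\kappa)$. Subdivide each edge of weight at most $2R$ into pieces of weight at most $\Delta$. Apply (F1) to each component of the spanning subgraph formed by these pieces. Let $G^*$ be the resulting graph of clusters, which is $K_h$-minor-free. Identify each cluster with one of its vertices, and write $[v]$ for the cluster of $v$. Adjacent nodes of $G^*$ are within distance $3\Delta$.

Order $G^*$ by (F2). Put $\ell=\kappa\lceil4R/\Delta+1\rceil$ and $H(v)=W_\ell([v])$, and let $c$ be the bound on $|W_{2\ell}|$. Then (i) holds with $R'=(3\ell+1)\Delta$.

For (ii), split a shortest $u$–$v$ path greedily into at most $4R/\Delta+1$ subpaths of length at most $\Delta$. By (F1), $G^*$ has a walk from $[u]$ to $[v]$ with at most $\ell$ edges, all of whose nodes lie within $(3\kappa+1)\Delta\le\eta/2$ of the path. Its smallest node is the required hub.

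For (iii), if $x$ is the largest element of $H(v)\cap X$, then $H(v)\cap X\subseteq W_{2\ell}(x)$.

For (iv), apply (F3) to $G^*$ with $q=\lceil c(\ell+1)/\varepsilon\rceil$, obtaining $Z_1,\dots,Z_q$. For each candidate, fix a path witnessing each of its hubs. These paths contain at most $c(\ell+1)\le\varepsilon q$ nodes. Let $U_j$ consist of the candidates whose paths avoid $Z_j$.

Take a tree decomposition of $G^*-Z_j$ of bounded width. In every bag, replace each node $y$ by the set $W'(y)$, defined as $W_\ell(y)$ but within $G^*-Z_j$. For fixed $x$, the nodes $y$ with $x\in W'(y)$ induce a connected subgraph. We therefore still have a tree decomposition of bounded width. For each $u\in U_j$, the set $H(u)=W'([u])$ lies in some bag. Attach to it a leaf bag containing $H(u)$ and the candidate $u$. This gives a tree decomposition of $\Gamma_j$. □

### 2.3. Reducing the number of candidates

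We will store a bounded number of candidates of each distance profile. An optimal solution may use many more of some profiles, but only few profiles can be used so heavily. We show that these excess points contribute almost additively to the objective, so they can be optimized separately.

Write $H[S]=\bigcup_{v\in S}H(v)$, and put
$$m=\lceil cR'/\eta\rceil,\qquad b=cs/m .$$
Then $bR'\le\varepsilon\Lambda$ and $b\le\varepsilon s$.

Start with $X_0=H[N]$ and perform $\lceil c/\varepsilon\rceil$ stages $i=0,1,\dots$. At stage $i$, the *petal* of a candidate $u$ is $H(u)\setminus X_i$, and its *type* is
$$\{(x,\lfloor d(u,x)/\eta\rfloor):x\in H(u)\cap X_i\}.$$
Choose an inclusion-maximal set $C_i\subseteq U$ with pairwise disjoint petals and at most $m$ members of each type. Put
$$X_{i+1}=X_i\cup H[X_i]\cup H[C_i].$$
By Proposition 2.3(i) and (iii), the number of types is at most a bounded multiple of $|X_i|$. By induction, all ratios $|X_i|/s$ and $|C_i|/s$ are bounded.

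Call a candidate $u$ *stable* at stage $i$ if $H(u)\cap X_{i+1}\subseteq X_i$. Each candidate is unstable at no more than $c$ stages.

Fix a stage $i$ and write $X=X_i$. Every candidate $u$ shares a hub with $p(u)$, so $H(u)\cap X\neq\emptyset$. Let $x(u)$ be a point of this set nearest to $u$. Proposition 2.3(ii) yields three facts.

**(H1)** Every candidate has $d(u,x(u))\le\rho+\eta\le2\rho$. Hence two candidates of the same type are within $5\rho$.

**(H2)** If $u$ is stable, then $d(u,x(u))\le d(u,X)+\eta$. Indeed, a hub common to $u$ and its nearest point of $X$ lies in $X_{i+1}$, and therefore in $X$.

**(H3)** If $u\in U$, $v\in A'\cup P$ and $d(u,v)\le R$, then some $x\in H(u)\cap X$ has $d(u,x)+d(x,v)\le d(u,v)+3\eta$. To see this, apply (ii) to $u$ and a point of $N$ within $\eta$ of $v$.

Call a matching edge *short* if its length is at most $R$, and *long* otherwise. We first show that moving points to stored candidates of the same type loses little.

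**Proposition 2.4.** *Let $B\subseteq A'\cup P$ and $D\subseteq U$, with $|D|\le s$ and $|B|+|D|$ even. If $\varphi:D\to C_i$ is injective and preserves types, then*
$$\tau(B+D)\le(1+10\varepsilon)\,\tau(B+\varphi(D))+4\varepsilon\Lambda .$$

**Proof.** Take a minimum perfect matching on the disjoint union of $B$ and $\varphi(D)$, and move each $\varphi(u)$ back to $u$. At most $s$ edges change. By (H1), a long edge grows by at most $10\rho$, which is at most $10\varepsilon$ times its length.

A short edge that changes can be routed through a point of $X$ that is a hub of each moving end, with a detour of at most $3\eta$. If one end is in $B$, this is (H3). Otherwise both ends are in $C_i$, and their common hub from Proposition 2.3(ii) lies in $X$ because their petals are disjoint. In this second case the detour is at most $\eta$.

Moving an end changes its distance to that hub by at most $\eta$. In both cases the edge grows by at most $4\eta$. □

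Call $Q\subseteq U\setminus C_i$ *crowded* if all its points are stable, $|Q|\le s$, and $|H[Q]\cap X|\le b$. Let $g(Q)$ be the least cost of a partition of $Q$ into pairs and singletons, where a pair $uv$ costs $d(u,v)$ and a singleton $u$ costs $d(u,X)$. By (H1), $g(Q)\le2\Lambda$, and every pair in an optimal partition has length at most $4\rho\le R$.

For $u\in Q$, put $\hat u=p(x(u))$, so that $d(u,\hat u)\le5\rho$. Define
$$\hat Q=\sum_{u\in Q}\{\hat u\}\subseteq P,$$
where the sum is a symmetric difference. Then $|\hat Q|\le b$ and $|\hat Q|\equiv|Q|\pmod 2$. The next proposition says that $Q$ acts like the small set $\hat Q$ together with an additive term $g(Q)$.

**Proposition 2.5.** *Let $Q$ be crowded. Then*
$$\tau(Q+\hat Q)\le g(Q)+5\varepsilon\Lambda.\tag{2}$$
*Moreover, if $B\subseteq A'\cup P$, $F\subseteq C_i$ and $|B|+|F|+|Q|$ is even, then*
$$\tau(B+F+\hat Q)+g(Q)\le(1+8\varepsilon)\,\tau(B+F+Q)+7\varepsilon\Lambda.\tag{3}$$

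**Proof.** A *grounding* of $Q$ matches some of its points in pairs by short edges, and joins each remaining point $u$ to a hub $x_u\in H(u)\cap X$. Its total length is at least $g(Q)$. Its *residue* is $Z=\sum\{x_u\}$, summed over the remaining points. We claim that every residue satisfies
$$\tau(Z+\hat Q)\le4\varepsilon\Lambda.\tag{4}$$

The set $Z+\hat Q$ is the sum of $\{x_u\}+\{\hat u\}$ over the remaining points and of $\{\hat u\}+\{\hat v\}$ over the matched pairs. View these terms as edges. Each has length at most $2R'$, and together they have at most $2b$ distinct ends. Deleting cycles, including loops and repeated pairs, leaves a forest with the same odd-degree vertices. Its length is at most $4bR'$, which proves (4).

For (2), take an optimal partition for $g(Q)$ and put $x_u=x(u)$. By (H2), this grounding has length at most $g(Q)+\eta s$. Its odd-degree set is $Q+Z$, so (2) follows from (4).

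For (3), take a minimum perfect matching on the disjoint union of $B$, $F$ and $Q$. Treat each edge $uv$ with $u\in Q$ as follows.

- If it is short and $v\in Q$, keep it.
- If it is short and $v\in B$, reroute it through the hub given by (H3).
- If it is short and $v\in F$, reroute it through the common hub given by Proposition 2.3(ii). This hub is in $X$, since $H(v)\subseteq X_{i+1}$ and $u$ is stable.
- If it is long, reroute it through $x(u)$, and then through $x(v)$ if $v\in Q$. This adds at most $8\rho\le8\varepsilon\, d(u,v)$.

The total length is now at most $(1+8\varepsilon)\tau(B+F+Q)+3\eta s$. Cut the rerouted edges at their hubs. The pieces incident with $Q$ form a grounding with some residue $Z$, so they have length at least $g(Q)$. The other pieces have odd-degree set $B+F+Z$. Now (4) gives (3). □

**Proposition 2.6.** *One can compute a list of sets $C\subseteq U$ such that the length of the list and each $|C|$ are at most a bounded multiple of $s$, and some listed set contains a feasible $D$ that maximizes $\tau(A'+D)$ up to an additive $O(\varepsilon\Lambda)$.*

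**Proof.** For each stage $i$, each $j\le q$ and each $s'\in\{0,\dots,s\}$, we look for a crowded set $Q\subseteq U_j$ of size $s'$ with $g(Q)$ nearly maximum. Give the edge $ux$ of $\Gamma_j$ weight $d(u,x)$, and regard $X=X_i$ as a set of vertices on the hub side. For crowded $Q\subseteq U_j$,
$$g(Q)\le\tau^X_{\Gamma_j}(Q)\le g(Q)+\varepsilon\Lambda .$$
The first inequality follows by decomposing a join into paths, and the second from Proposition 2.3(ii) and (H2).

Apply Proposition 1.3 to $\Gamma_j$, with empty $A$, size $s'$, bound $\lfloor b\rfloor$, and the stable points of $U_j\setminus C_i$ as candidates. The admissible sets are exactly the crowded subsets of $U_j$ of size $s'$. If one exists, we obtain such a set $Q$ with $g(Q)$ within $3\varepsilon\Lambda$ of the maximum. List the set $C=P_0\cup C_i\cup Q$, where $P_0\supseteq P$ is any fixed set of $2s$ candidates.

Now let $D^*$ be a feasible set maximizing $\tau(A'+D)$. By averaging, there is a stage $i$ at which at most $\varepsilon s$ of its points are unstable. There is also an index $j$ for which at most $\varepsilon s$ of its points lie outside $U_j$. Let $D_0$ be the set of these exceptional points, so that $|D_0|\le2\varepsilon s$.

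From each type, select $m$ points of $D^*\setminus D_0$, or all of them if there are fewer, taking members of $C_i$ first. Let $D_1$ be the selected points and $D_2$ the rest of $D^*\setminus D_0$.

The petal of a stable candidate avoids $X_{i+1}$, and hence avoids all petals of $C_i$. By maximality, $C_i$ contains, of each type, either $m$ candidates or all stable candidates. So there is a type-preserving injection $\varphi:D_1\to C_i$. Put $F=\varphi(D_1)$.

The set $D_2\subseteq U_j$ avoids $C_i$ and has at most $s/m$ types, so it is crowded. Let $Q$ and $C$ be the sets computed for $i$, $j$ and $s'=|D_2|$. Then $g(D_2)\le g(Q)+3\varepsilon\Lambda$. Define
$$E_0=\sum_{u\in D_0}\{p(u)\}+\hat D_2+\hat Q\subseteq P,\qquad D'=E_0+F+Q\subseteq C .$$
We obtain
$$\begin{aligned}
\tau(A'+D^*)&\le\tau(A'+E_0+\hat Q+D_1)+g(D_2)+7\varepsilon\Lambda\\
&\le(1+10\varepsilon)\,\tau(A'+E_0+\hat Q+F)+g(Q)+14\varepsilon\Lambda\\
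&\le(1+10\varepsilon)\bigl[(1+8\varepsilon)\,\tau(A'+D')+7\varepsilon\Lambda\bigr]+14\varepsilon\Lambda .
\end{aligned}$$
The first line moves each $u\in D_0$ to $p(u)$ and applies (2) to $D_2$. The second uses Proposition 2.4 with $B=A'+E_0+\hat Q$. The third uses (3) with $B=A'+E_0$. Since $\tau(A'+D^*)\le3\Lambda$, it follows that $\tau(A'+D')\ge\tau(A'+D^*)-O(\varepsilon\Lambda)$.

It remains to correct the size. The sets $F$ and $Q$ are disjoint and have $s-|D_0|$ points in total. Also, $|E_0|\le4\varepsilon s$ and $|E_0|\equiv|D_0|\pmod2$. So $|D'|-s$ is even and at most $6\varepsilon s$ in absolute value.

If $|D'|>s=|P|$, two points of $D'$ have the same image under $p$, and we remove them. If $|D'|<s$, then $|C\setminus D'|>s$, and we add two points of $C\setminus D'$ with the same image. Each step changes $\tau(A'+D')$ by at most $2\rho$. After at most $3\varepsilon s$ steps, $D'$ is a feasible subset of $C$. □

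### 2.4. Constructing an approximate solution

We need two more results on $K_h$-minor-free graphs. For fixed $h$, both have polynomial-time constructions whose exponent does not depend on $\varepsilon$ or $q'$.

**(F4)** Given a set of terminals, there is a subgraph that preserves their distances within a factor $1+\varepsilon$ and whose weight is at most a bounded multiple of their minimum Steiner tree [9].

**(F5)** For every $q'\ge2$, the edges can be partitioned into $q'$ sets so that contracting any one gives treewidth at most a function of $h$ and $q'$ [11].

**Proof of Theorem 1.1.** Consider a set $C$ listed in Proposition 2.6. By Propositions 2.1 and 2.2, the set $A'\cup C$ can be connected at cost $O(\Lambda/\varepsilon)+|C|\rho$. Applying (F4) to these terminals gives a subgraph of weight at most $K\Lambda$, where $K\ge1$ is bounded.

Apply (F5) to this subgraph with $q'=\lceil K/\varepsilon\rceil$ and contract the lightest class, which weighs at most $\varepsilon\Lambda$. Represent each terminal by a new leaf, attached to its image by an edge of weight zero. The resulting graph $G'$ has bounded treewidth. For every even $T\subseteq A'\cup C$,
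$$\tau(T)-\varepsilon\Lambda\le\tau_{G'}(T)\le(1+\varepsilon)\,\tau(T).$$
The upper bound holds because contraction does not increase distances. For the lower bound, lift a join of $G'$. Each contracted component then has an even number of vertices of the wrong parity, and a subset of its edges corrects them.

Apply Proposition 1.3 to $G'$ with fixed set $A'$, candidates $C$, size $s$ and $X=\emptyset$. Do this for every listed $C$, and return the solution $D$ with the largest $\tau(A+D)$. By Propositions 2.2 and 2.6, its value is at least $\mathrm{OPT}-O(\varepsilon\Lambda)$. By Proposition 2.1, this is $(1-O(\varepsilon))\,\mathrm{OPT}$.

Every use of Proposition 1.3 is on a graph of bounded treewidth. Hence the running time is a bounded factor times a polynomial whose degree depends only on $h$. Rescaling $\varepsilon$ proves the theorem. □

Every proper minor-closed class excludes some $K_h$, so this also completes the proof of Theorem 1.2.

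## 3. Extensions and open problems

### 3.1. Points in the plane

Because vertices need not be candidates, the theorem also applies to geometric instances.

**Corollary 3.1.** *Given $n$ points of the Euclidean plane with rational coordinates and an even $k\le n$, there is an EPTAS for choosing $k$ of the points so that their minimum perfect matching is as long as possible.*

**Proof.** Draw all segments between the points and put a vertex at every crossing. This gives a planar graph with $O(n^4)$ vertices in which the given points have their Euclidean distances. Round the edge lengths up to rationals within a factor $1+\varepsilon$, and apply Theorem 1.1 with the given points as candidates. □

### 3.2. Open questions

Does Corollary 3.1 hold in every fixed dimension, or in doubling metrics? Can the objective $\tau$ in Theorem 1.1 be replaced by the length of a minimum spanning tree or a shortest tour on the chosen points? The main task would be to find an analogue of Proposition 2.5.

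The proof of Proposition 2.1 uses the fact that a minimum spanning tree weighs at most three times the max–min $T$-join value. Is the same true of a shortest traveling salesman tour in every metric? This would strengthen the cut packing inequality of Iwata and Ravi, since every tour is at least twice as long as the value of any cut packing.
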